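# Sharp Perturbation Thresholds for the Deterministic Approximation of Fixed Points of Smooth Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We study fixed point problems for a quasi-nonexpansive mapping $T$ on a $d$-dimensional Hilbert space when every evaluation carries an arbitrary error of norm at most $\delta$. We assume that $T$ has a fixed point in the unit ball, that the first $q$ derivatives of $I-T$ are bounded by one, and that $\delta$ is small. We count the evaluations that a deterministic method needs to reach a given residual. For $q\ge2$ there are three thresholds, each determined up to a factor depending only on $q$. Above $\delta^{2/3}$, an inertial Krasnoselskii–Mann iteration succeeds at a cost independent of $d$. Between $\delta^{q/(q+1)}$ and $\delta^{2/3}$, the optimal cost grows polynomially in $d$. Between $\delta$ and $\delta^{q/(q+1)}$ it grows exponentially, and below $\delta$ no method succeeds. For $q=1$ the cost jumps from bounded to exponential at $\delta^{1/2}$. The proof also yields a quadratic self-mapping of the infinite-dimensional Hilbert ball with positive minimal displacement.

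**MSC:** 47H09, 47H10, 47H14, 47J26, 65Y20

**Keywords:** Fixed points; quasi-nonexpansive mappings; persistent perturbations; inertial iteration; evaluation complexity; minimal displacement

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, let $T:\mathbb H\to\mathbb H$, and write $F(T)=\{p:Tp=p\}$. We call $\|u-Tu\|$ the residual at $u$. Recall that $T$ is

i. nonexpansive if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v\in\mathbb H$;

ii. quasi-nonexpansive if $F(T)\ne\emptyset$ and $\|Tu-p\|\le\|u-p\|$ for all $u\in\mathbb H$ and $p\in F(T)$.

In computations $T$ is rarely evaluated exactly, and much work has gone into weakening the assumptions on the errors.

In 2004, Combettes [4] proved weak convergence of the inexact Krasnoselskii–Mann iteration
$$u_{n+1}=(1-\lambda_n)u_n+\lambda_n(Tu_n+\eta_n)\tag{1.1}$$
for nonexpansive $T$ with a fixed point, when $\sum\lambda_n(1-\lambda_n)=\infty$ and $\sum\lambda_n\|\eta_n\|<\infty$.

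In 2025, Cortild and Peypouquet [5] analysed a perturbed form of the double inertial scheme of Dong, Cho and Rassias [7]:
$$\begin{cases}v_n=u_n+\theta_n(u_n-u_{n-1})+\epsilon_n,\\ w_n=u_n+\phi_n(u_n-u_{n-1})+\rho_n,\\ u_{n+1}=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n.\end{cases}\tag{1.2}$$
For suitable parameters, they obtained weak convergence under summable perturbations when $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.

In the same year, Wangkeeree et al. [16] added a Halpern step with weights $\alpha_n\to0$. Their strong convergence theorem for quasi-nonexpansive mappings, whose proof also uses demiclosedness, permits nonsummable perturbations of size $o(\alpha_n)$.

Noise in the data and finite precision produce errors that stay at some level $\delta$. For nonexpansive mappings such errors cost little. In 2026, Yang et al. [17] proved a bound for a double inertial iteration which gives residual $O(1/N+\delta\log N)$ after $N$ steps, in any dimension. For quasi-nonexpansive mappings, the usual estimate for (1.1) gives only $O(\sqrt\delta)$. This leads to the following question.

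**Question 1.1.** *If a quasi-nonexpansive mapping is evaluated with errors of size $\delta$, how small a residual can any method guarantee, and at what cost?*

We answer it for deterministic methods, assuming that $T$ has a fixed point in the unit ball and that the first $q$ derivatives of $I-T$ are bounded by one. Let the target residual be $\delta^\gamma$, with $\delta$ small and fixed. As the dimension $d$ grows, the optimal number of evaluations behaves as follows (Corollary 3.12).

| Exponent $\gamma$ | Number of evaluations |
|---|---|
| $0<\gamma<\min\{2/3,\ q/(q+1)\}$ | bounded |
| $2/3<\gamma<q/(q+1)$ | $d^{\Theta(1/(1-\gamma))}$ |
| $q/(q+1)<\gamma<1$ | $e^{\Theta(d)}$ |
| $\gamma>1$ | infinite |

The first row is attained by a special case of (1.2). Thus no choice of inertia, anchors or adaptive parameters reaches a better order of accuracy at a cost independent of the dimension. Derivatives beyond the second do improve the accuracy attainable with polynomially many evaluations.

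The lower bounds build on two lines of work. Lin and Sternfeld [11] constructed Lipschitz self-mappings of noncompact convex sets whose residual is bounded away from zero; for smooth Lipschitz retractions of balls onto spheres, see [2]. The exponent $2/3$ requires such a mapping to be quadratic, with a quadratic part $Q$ satisfying $\langle Q(w),w\rangle=0$. Theorem 3.6 supplies one. In finite dimensions, Hirsch, Papadimitriou and Vavasis [9] proved exponential lower bounds for Brouwer fixed points by hiding a long path, and Rubinstein [14] adapted their construction to constant accuracy in the Euclidean norm. We give smooth and polynomial versions of this construction with bounds independent of $d$. We then show that a small perturbation of a quasi-nonexpansive mapping can contain any of these examples. The adversary arguments follow the resisting oracle method of [13].

Section 2 collects the tools, and Section 3 contains the algorithms and the lower bounds. Section 4 gives the quadratic self-mapping of the ball. Section 5 treats an image restoration model, and Section 6 concludes.

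## 2. PRELIMINARIES

We write $A=I-T$, and $\mathbb B(x,r)$ for a closed ball. Norms of derivatives are operator norms of multilinear mappings. Polynomial mappings are understood to be continuous. Expanding a square gives
$$\|Tx-p\|\le\|x-p\|\iff\langle Ax,x-p\rangle\ge\tfrac12\|Ax\|^2.\tag{2.1}$$
If $\|D^2A\|\le1$ and $0\le t\le1$, Taylor's formula gives
$$\|A((1-t)x+ty)-(1-t)Ax-tAy\|\le\tfrac t2\|x-y\|^2.\tag{2.2}$$

Put
$$h(x)=(1+\|x\|^2)^{-1/2},\qquad s(x)=h(x)x.$$
Then $0<h\le1$, $\|s\|\le1$, $Dh[v]=-h^2\langle s,v\rangle$ and $Ds[v]=h(v-\langle s,v\rangle s)$. By induction, every derivative of $h$ and $s$ is bounded by a constant depending only on its order.

We also fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. The derivatives of $x\mapsto\chi(\|x\|)$ have bounds of the same kind.

**Lemma 2.1.** [8] *A closed half-space whose interior misses the centroid of a convex body in $\mathbb R^n$ contains at most the fraction $1-1/e$ of its volume.*

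**Lemma 2.2.** *If $P:\mathbb B(x,r)\subset\mathbb R^d\to\mathbb R^d$ is continuous, then some $y\in\mathbb B(x,r)$ satisfies $\langle P(y),x-y\rangle=r\|P(y)\|$.*

This is Brouwer's theorem applied to $I-P$ followed by the metric projection onto the ball.

**Lemma 2.3.** *Let $P$ be a polynomial mapping of degree at most $k$.*

(i) *If $\|P(tx)\|\le K$ for $|t|\le R$, then $\|P(tx)\|\le K(2|t|/R)^k$ for $|t|\ge R$.*

(ii) *If $\|P\|\le K$ on the unit ball, then its symmetric multilinear coefficients have norms at most $C_kK$, where $C_k$ depends only on $k$.*

Part (i) is the extremal property of Chebyshev polynomials. Part (ii) follows from interpolation on lines and polarization.

We call a unit vector $v$ *$\theta$-orthogonal* to $w$ if $|\langle v,w\rangle|\le\theta\|w\|$.

**Lemma 2.4.** *Given fewer than $\frac12e^{n\theta^2/2}$ vectors in $\mathbb R^n$, some unit vector is $\theta$-orthogonal to all of them.*

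This follows from Hoeffding's inequality for a random vector with independent entries $\pm n^{-1/2}$.

## 3. MAIN RESULTS

Fix an integer $q\ge1$ and numbers $\delta>0$ and $0<\varepsilon\le1/2$.

**Conditions**

- (C1) $T:\mathbb H\to\mathbb H$ is quasi-nonexpansive and has a fixed point $p$ with $\|p\|\le1$.
- (C2) $A=I-T$ is of class $C^q$, and $\|D^jA(x)\|\le1$ for all $x$ and $1\le j\le q$.
- (C3) An evaluation at $x$ returns $Tx+\eta$, where $\|\eta\|\le\delta$. The error is otherwise arbitrary and may change from one evaluation to the next.

Other bounds in (C1) and (C2) reduce to these on replacing $A$ by $x\mapsto\lambda R^{-1}A(Rx)$ with suitable $R>0$ and $\lambda\in(0,1]$. This changes $\varepsilon$ and $\delta$ by a constant factor.

A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the earlier answers. Let $N_q(d,\varepsilon,\delta)$ be the least number of evaluations with which such a method guarantees an output of residual at most $\varepsilon$ under (C1)–(C3), when $\dim\mathbb H=d\le\infty$. We set $N_q=\infty$ if no number suffices.

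We begin with the upper bounds.

**Algorithm 3.1**

**Initialization:** Choose integers $m,n_0\ge1$ and set $u_{-1}=u_0=0$.

**Step 1:** For $0\le n<n_0$, compute
$$\begin{cases}w_n=u_n+(m-1)(u_n-u_{n-1}),\\ y_n=Tw_n+\eta_n,\\ u_{n+1}=\frac m{m+1}u_n+\frac1{m+1}y_n.\end{cases}$$

**Step 2:** Evaluate at $u_0,\dots,u_{n_0-1}$ and return a point with the smallest observed residual.

**Remark 3.1.** Step 1 is (1.2) with $\theta_n=0$ and a large inertial parameter $\phi_n=m-1$. Each $u_n$ is an average of evaluation points. Averaging has been used to exploit a Lipschitz Hessian in nonconvex minimization [6, 10], and we borrow that idea.

**Theorem 3.2.** *Let $k\in\{1,2\}$, $k\le q$ and $\varepsilon\ge44\,\delta^{k/(k+1)}$. Then Algorithm 3.1, with suitable $m$ and $n_0$, gives $N_q(d,\varepsilon,\delta)\le C\varepsilon^{-1-1/k}$ for every $d\le\infty$, where $C$ is absolute.*

*Proof.* Suppose that $n_0\delta\le1$, and put $\xi_n=m(u_{n+1}-u_n)$. Then
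$$u_{n+1}=u_n+\tfrac1m\xi_n,\qquad w_{n+1}=u_n+\xi_n,\qquad y_n=u_n+(1+\tfrac1m)\xi_n.\tag{3.1}$$
Expanding squares gives
$$\|w_{n+1}-p\|^2+\|u_{n+1}-p\|^2=\|y_n-p\|^2+\|u_n-p\|^2-\tfrac2m\|\xi_n\|^2.$$
Both $u_{n+1}$ and $w_{n+1}$ lie on the segment $[u_n,y_n]$, and $\|y_n-p\|\le\|w_n-p\|+\delta$. By induction, $u_n$ and $w_n$ are within $1+n\delta$ of $p$. Hence $\|y_n-p\|^2\le\|w_n-p\|^2+4\delta$ for $n<n_0$, and summation gives
$$\sum_{n<n_0}\|\xi_n\|^2\le3m.\tag{3.2}$$
The residual of the output exceeds $\min_{n<n_0}\|Au_n\|$ by at most $2\delta$.

**Case I:** $k=1$. Take $m=1$ and $n_0=\lceil49/\varepsilon^2\rceil$, so that $n_0\delta\le1$. Here $Au_n=\eta_n-2\xi_n$. By (3.2), the output has residual at most $2\sqrt{3/n_0}+3\delta\le7/\sqrt{n_0}\le\varepsilon$.

**Case II:** $k=2$. Take $m=\lceil\sqrt{11/\varepsilon}\rceil$ and $n_0=m^3$. Since $m^2\le44/\varepsilon$, we have $n_0\delta\le1$. By (3.1),
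$$Aw_{n+1}=(1-\tfrac1m)\xi_n-(1+\tfrac1m)\xi_{n+1}+\eta_{n+1}.$$
Put $H_n=Au_n+\xi_n/m$ and apply (2.2) to $u_{n+1}=(1-\frac1m)u_n+\frac1mw_{n+1}$. This yields
$$\|H_{n+1}\|\le\Big(1-\frac1m\Big)\|H_n\|+\frac{\|\xi_{n+1}\|}{m^2}+\frac\delta m+\frac{\|\xi_n\|^2}{2m}.$$
We have $\|H_0\|\le1+2/m$, and (3.2) gives $\sum_{n<n_0}\|\xi_n\|\le\sqrt3m^2$. Summing over $n\le n_0-2$, we obtain
$$\sum_{n<n_0}\|H_n\|\le m+2+\sqrt3m+1+\tfrac32m.$$
Therefore $\sum_{n<n_0}\|Au_n\|\le9m$, and the output has residual at most $9/m^2+2\delta\le11/m^2\le\varepsilon$.

In both cases $2n_0$ evaluations are used. ∎

The second algorithm uses Taylor models, as in [12], to produce cutting planes, as in [1]. Since derivatives are unavailable, it corrects a model only when an evaluation contradicts it.

**Algorithm 3.2**

**Initialization:** Let $d<\infty$, $1\le k\le q$, $r=(\varepsilon/21)^{1/k}$ and $X=\mathbb B(0,2)$.

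**Step 1:** Let $x$ be the centroid of $X$. Let $\mathcal P$ be the set of polynomial mappings $\mathbb R^d\to\mathbb R^d$ of degree less than $k$ whose norm is at most $6$ on $\mathbb B(x,r)$.

**Step 2:** Let $P$ be the centroid of $\mathcal P$, take $y$ from Lemma 2.2, and evaluate $g=y-(Ty+\eta)$. If $\|P(y)-g\|>3r^k$, replace $\mathcal P$ by $\{P'\in\mathcal P:\|P'(y)-g\|\le3r^k\}$ and repeat Step 2.

**Step 3:** If $\|g\|\le20r^k$, return $y$. Otherwise replace $X$ by $\{z\in X:\langle g,x-z\rangle\ge0\}$ and go to Step 1.

**Theorem 3.3.** *If $d<\infty$, $1\le k\le q$ and $\varepsilon\ge21\,\delta^{k/(k+1)}$, then $N_q(d,\varepsilon,\delta)\le C_kd^{k+1}\log^2(1/\varepsilon)$.*

*Proof.* The hypothesis says that $\delta\le r^{k+1}$. A returned point therefore has residual at most $21r^k=\varepsilon$.

Let $P^*$ be the Taylor polynomial of $A$ at $x$ of degree $k-1$. On $\mathbb B(x,r)$ we have $\|y-p\|\le4$, $\|Ay-P^*(y)\|\le r^k$ and $\|P^*(y)\|\le5$. Every observed $g$ is within $2r^k$ of $P^*(y)$. Thus $\mathcal P$ always contains the ball of radius $r^k$ about $P^*$ in the supremum norm on $\mathbb B(x,r)$.

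Each replacement intersects $\mathcal P$ with a closed convex set that misses its centroid. The polynomials form a space of dimension at most $d(d+1)^{k-1}$. By Lemma 2.1, Step 2 is left after at most $1+3d(d+1)^{k-1}\log(6/r^k)$ evaluations.

At that moment, Lemma 2.2 and (2.1) give
$$\langle g,x-y\rangle\ge r\|P(y)\|-3r^{k+1}\ge r\|g\|-6r^{k+1},\qquad\langle g,y-p\rangle\ge-4\delta.$$
If $\|g\|>20r^k$, adding these gives $\langle g,x-p\rangle\ge r\|g\|/2$. So $X$ always contains $\mathbb B(p,r/2)$, and by Lemma 2.1 it is replaced at most $3d\log(4/r)$ times. Multiplying the two counts completes the proof. ∎

We turn to the lower bounds. Let $c_0\in(0,1]$ be a small constant, depending only on $q$, which is fixed in the next proof. A smooth mapping $B:E\to E$ on a Hilbert space $E$ is called *admissible* if
$$\|D^jB(x)\|\le c_0\quad(0\le j\le q),\qquad\langle Bx,x\rangle\ge\|Bx\|^2-\delta/80\tag{3.3}$$
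for all $x\in E$.

**Lemma 3.4.** *Let $\delta\le c_0$, let $\Pi$ be the orthogonal projection onto a closed subspace $E\subset\mathbb H$, let $B:E\to E$ be admissible, and let $p\perp E$ be a unit vector. Then some $T$ satisfies (C1), (C2), $F(T)=\{p\}$ and*
$$\|Az-B(\Pi z)\|\le\delta/2\quad\text{whenever }\|z-p\|\ge1/2.$$

*Proof.* Put $\psi(z)=1-\chi(\|z-p\|/2)$ and
$$Az=\psi(z)B(\Pi z)+\tfrac\delta2s(z-p).$$
The displayed estimate holds, $Ap=0$, and Leibniz's rule gives (C2) if $c_0$ is small. Using (3.3), $p\perp E$ and $\langle s(w),w\rangle\ge\|s(w)\|^2$, we get
$$\langle Az,z-p\rangle-\tfrac12\|Az\|^2\ge\tfrac\delta4\|s(z-p)\|^2-\tfrac\delta{80}\psi(z).$$
If $\psi(z)\ne0$, then $\|z-p\|\ge1/4$, so $\|s(z-p)\|^2\ge1/17$. The right side is therefore positive for every $z\ne p$. Hence $F(T)=\{p\}$, and (2.1) gives (C1). ∎

**Lemma 3.5.** *Let $k\ge2$ and $K\ge1$, and let $G:E\to E$ be a polynomial mapping of degree at most $k$ with*
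$$\|Gx\|\le K(1+\|x\|)^k,\qquad\langle Gx,x\rangle\ge\tfrac12\|x\|^2-K.$$
*There are $a,c\in(0,1]$, depending only on $q,k,K$, with the following property. If $\delta\le c$ and $r=\delta^{1/(k+1)}$, then*
$$Bx=a\,h(x)^{2k-1}\big(r^kG(x/r)+\|x\|^{2k-2}x\big)\tag{3.4}$$
*is admissible, and $\|Bx\|\ge cr^k$ whenever $\|G(x/r)\|\ge1/K$.*

*Proof.* If $G_j$ are the homogeneous parts of $G$, then
$$B=a\Big(\sum_{j\le k}r^{k-j}h^{2k-1-j}G_j(s)+\|s\|^{2k-2}s\Big).$$
By Lemma 2.3(ii), the derivative bounds in (3.3) hold for small $a$. Since $h\le1$ and $h\|x\|\le1$, there is $C=C(k,K)$ with
$$\|Bx\|^2\le Ca^2\big(r^{2k}+h^{2k-1}\|x\|^{2k}\big).$$
Moreover,
$$\langle Bx,x\rangle\ge ah^{2k-1}\big(\tfrac12r^{k-1}\|x\|^2-Kr^{k+1}+\|x\|^{2k}\big).\tag{3.5}$$
For $Ca\le1$ these give $\langle Bx,x\rangle\ge\|Bx\|^2-a(K+1)\delta$. So $B$ is admissible for small $a$.

If $\|x\|\le2\sqrt Kr$ and $\delta$ is small, then $h(x)\ge1/2$ and $\|x\|^{2k-1}\le r^k/(2K)$. The last assertion then follows from (3.4). If $\|x\|>2\sqrt Kr$, then (3.5) gives
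$$\|Bx\|\ge ah^{2k-1}\big(\tfrac14r^{k-1}\|x\|+\|x\|^{2k-1}\big)\ge a2^{-k-1}r^k,$$
where we use the first term for $\|x\|\le1$ and the second for $\|x\|>1$. ∎

In finite dimensions, Lemma 2.2 shows that $w+Q(w)=f$ is solvable whenever $Q$ is continuous and $\langle Q(w),w\rangle=0$. The next theorem shows that in infinite dimensions it need not be solvable even approximately, with $Q$ quadratic. The idea of assembling such a $Q$ from elementary couplings that each conserve energy appears in Tao [15].

**Theorem 3.6.** *There are a separable Hilbert space $E$, a vector $f\in E$ and a continuous homogeneous quadratic mapping $Q:E\to E$ with $\langle Q(w),w\rangle=0$, such that $Gw=w+Q(w)-f$ satisfies*
$$\inf_{w\in E}\|Gw\|>0.$$
*Moreover, there are subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with $G(E_n)\subset E_{n+1}$ and $\dim E_n\le(n+1)^2$.*

*Proof.* For $x\in\ell_2$, put $F_i=x_1^2+\dots+x_i^2$, $F_0=0$ and
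$$V(x)=(0,F_1x_1,F_2x_2,\dots).$$
Note that $\|V(x)\|\le\|x\|^3$. Let $e_1=(1,0,\dots)$. We claim that, for $\tau\in\mathbb R$,
$$\|x-\tau V(x)-e_1\|\le\tfrac14\quad\Longrightarrow\quad|\tau|\le8\ \text{ and }\ \|x\|\le8.\tag{3.6}$$

Indeed, the hypothesis gives $x_1\ge3/4$. Let $j$ be the first index with $F_j\ge\|x\|^2/2$, and put $b=(\sum_{i\ge j}x_i^2)^{1/2}$. Then $b\ge\|x\|/\sqrt2>1/2$. The coordinates after the $j$th give
$$\tfrac12|\tau|\|x\|^2b\le b+\tfrac14\le2b.$$
Thus $|\tau|\|x\|^2\le4$, and so $|\tau|\le8$. The first $i+1$ coordinates give $\sqrt{F_{i+1}}\le\frac54+|\tau|F_i^{3/2}$. If $\|x\|>8$, then $|\tau|\le1/16$, and induction gives $F_i\le4$ for all $i$, a contradiction. This proves (3.6).

Let $E$ consist of the vectors $w=(x,Y,z,\tau)$, where $x,z\in\ell_2$, $Y$ is a Hilbert–Schmidt matrix and $\tau\in\mathbb R$. Let $S$ be the right shift. Let $Y_\triangle$ be the lower triangular part of $Y$, including the diagonal; its operator norm is at most the Hilbert–Schmidt norm of $Y$. For $0<\theta<1$, define $f=(e_1,0,0,5000)$ and
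$$Q(w)=\big(\theta Yx+\theta Y_\triangle^{\top}z-\theta^{-2}\tau Sz,\ \ -\theta xx^{\top},\ \ -\theta Y_\triangle x,\ \ \theta^{-2}\langle Sz,x\rangle\big).$$
The six terms of $\langle Q(w),w\rangle$ cancel in pairs.

Suppose that $\|Gw\|\le\theta^3$. Taking the inner product with $w$ gives $\|w\|\le\|f\|+1$, so the implied constants below are absolute. The second and third components of $Gw$ give
$$Y=\theta xx^\top+O(\theta^3),\qquad z=\theta^2(F_ix_i)_{i\ge1}+O(\theta^3).$$
Hence $\theta^{-2}Sz=V(x)+O(\theta)$. The first and last components now give
$$x-\tau V(x)-e_1=O(\theta),\qquad\tau+\langle V(x),x\rangle=5000+O(\theta).$$
For small $\theta$, the first relation and (3.6) give $\tau+\langle V(x),x\rangle\le8+8^4=4104$, which contradicts the second. Thus $\inf\|Gw\|\ge\theta^3$ for a small fixed $\theta$.

For $n\ge1$, let $E_n$ consist of the vectors for which $x$ and $z$ are supported in the first $n$ coordinates and $Y$ in the upper left $n\times n$ corner. These subspaces have the stated properties. ∎

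**Theorem 3.7.** *There is $c=c(q)>0$ such that, if $\delta\le c$ and $\varepsilon\le c\,\delta^{2/3}$, then*
$$N_q(d,\varepsilon,\delta)\ge\sqrt d-3\qquad\text{for every }d\le\infty.$$

*Proof.* The mapping $G$ of Theorem 3.6 satisfies the hypotheses of Lemma 3.5 with $k=2$ and an absolute $K$, which we take so large that $\|G\|\ge1/K$ everywhere. We obtain an admissible $B$ with $\|B\|\ge c_1\delta^{2/3}$ everywhere and $B(E_n)\subset E_{n+1}$.

Consider a method with $N$ evaluations, where $(N+3)^2\le d$. Denote its evaluation points by $z_1,\dots,z_N$ and its output by $z_{N+1}$. We construct a linear isometry $U:E_{N+1}\to\mathbb H$ in stages. When $z_i$ is announced, extend $U$ from $E_{i-1}$ to $E_i$ so that $U(E_i\ominus E_{i-1})$ is orthogonal to $z_1,\dots,z_i$. Whatever the later stages are, $U^*z_i$ lies in $E_{i-1}$ and is already determined. So is $UB(U^*z_i)$, and we answer $z_i-UB(U^*z_i)$.

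Finally, choose a unit vector $p$ orthogonal to the range of $U$ and to all $z_i$. These choices are possible because $(N+2)^2+N+2\le d$.

Restricting $B$ to $E_{N+1}$ and projecting its values onto $E_{N+1}$ preserves (3.3) and leaves the values $B(U^*z_i)$ unchanged. Transport this mapping by $U$ and apply Lemma 3.4. Since $\|z_i-p\|\ge1$, all our answers satisfy (C3) for the resulting $T$. The output has residual at least $c_1\delta^{2/3}-\delta/2$, which exceeds $\varepsilon$ if $c$ is small. ∎

For the remaining bounds we need a mapping whose approximate fixed points lie at the end of a long hidden path. Let $M\ge2$, and let $v_1,\dots,v_M\in\mathbb R^n$ be pairwise $\frac1{10}$-orthogonal unit vectors. Put $v_j=0$ for all other $j$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and whose integer translates sum to $1$. Put
$$\beta_j(t)=\beta(10t-j-1),\qquad\Gamma(t)=\sum_j\beta_j(t)v_j.$$
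Then $\Gamma(t)=0$ for $t\le0.1$. For $1\le j<M$ and $j+1\le10t\le j+2$, the point $\Gamma(t)$ lies on the segment $[v_j,v_{j+1}]$.

Every point $w$ of such a segment has $\|w\|^2\ge0.45$, so $\|w\|>2/3$. If $\|y-w\|\le1/4$, then $\langle y,w\rangle>1/4$ and $\|y\|\le5/4$. Consequently
$$\operatorname{dist}(y,[v_j,v_{j+1}])\le\tfrac14\ \Longrightarrow\ \max_{i\in\{j,j+1\}}\langle y,v_i\rangle>\max\{\tfrac14,\tfrac1{10}\|y\|\}.\tag{3.7}$$

Choose smooth functions $\alpha,b$ with values in $[0,1]$, and with derivative bounds independent of $M$, such that

- $\alpha=1$ on $[3/4,5/4]$ and $\alpha=0$ outside $(1/2,3/2)$;
- $b=1$ on $[-0.1,M/10]$ and $b=0$ outside $(-0.2,(M+1)/10)$.

Put $\omega(\rho)=2\chi(2\rho)-1$, which equals $1$ for $\rho\le1/16$ and $-1$ for $\rho\ge1/8$. For $x=(\zeta,y)\in\mathbb R^2\times\mathbb R^n$, define
$$\rho_t=\|y-\Gamma(t)\|,\qquad\mu_t=\alpha(|\zeta|)\,b(t)\,\chi(\rho_t),$$
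$$\Phi x=(1,0,0)+\sum_t\mu_t\big(20(1-|\zeta|),\ 20\,\omega(\rho_t),\ \Gamma(t)\big).\tag{3.8}$$
The sum runs over all real $t$ with $\zeta=|\zeta|(\cos t,\sin t)$, and it is zero if $\zeta=0$.

**Lemma 3.8.** *The sum in (3.8) has at most one nonzero term, of norm at most $23$. Each derivative of $\Phi$ is bounded by a constant depending only on its order. If $\|x-\Phi x\|\le0.01$, then $\operatorname{dist}(y,[v_{M-1},v_M])\le1/4$.*

*Proof.* Let $t,t'$ lie in the support of $b$, with $t'\ge t+2\pi$. Then $|\langle\Gamma(t),\Gamma(t')\rangle|\le0.1$ and $\|\Gamma(t')\|>2/3$, so
$$\|\Gamma(t')-\Gamma(t)\|\ge\tfrac23-0.15>\tfrac12.$$
Hence at most one term is nonzero near any point. The first two assertions follow, since the branches of the polar angle have bounded derivatives on $1/2\le|\zeta|\le3/2$.

Let $\|x-\Phi x\|\le0.01$. If all $\mu_t$ vanished, then $x$ would be within $0.01$ of $(1,0,0)$, and the principal angle would have $\mu_t=1$. So there is exactly one $t$ with $\mu=\mu_t>0$. Write $\rho=\rho_t$. Each of
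$$y-\mu\Gamma(t),\qquad(1-|\zeta|\cos t)+20\mu(1-|\zeta|),\qquad20\mu\,\omega(\rho)-|\zeta|\sin t\tag{3.9}$$
has norm at most $0.01$. It suffices to exclude $t\le M/10$.

**Case I:** $0.2\le t\le M/10$. The first expression gives $(1-\mu)\|\Gamma(t)\|\le0.26$, so $\mu\ge0.6$. The second then gives $\big|1-|\zeta|\big|\le2.51/12<1/4$, so $\mu=\chi(\rho)$. The third gives $|\omega(\rho)|<1$, so $1/16<\rho<1/8$. Hence $\mu=1$, and the first expression gives $\rho\le0.01$, a contradiction.

**Case II:** $|t|<0.2$. Here $\cos t\ge0.98$. If $\big|1-|\zeta|\big|\ge1/4$, the two summands of the second expression have the same sign, and the first of them has modulus at least $0.2$. This is impossible, so $|\zeta|\ge3/4$ and $\alpha(|\zeta|)=1$.

If $t>0.1$ and $\rho>1/8$, then $\omega(\rho)=-1$, and the third expression is at most $-\frac34\sin0.1<-0.07$. Otherwise $\Gamma(t)=0$ or $\mu=1$, and the first expression gives $\rho\le0.01$. Then $\omega(\rho)=1$ and $\mu=b(t)$. The third expression is now at least $18$ if $t\ge-0.1$, and at least $0.07$ if $t<-0.1$. Each alternative contradicts (3.9). ∎

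**Theorem 3.9.** *There are $c=c(q)>0$ and an absolute $d_0$ such that, if $\delta\le c$ and $\varepsilon\le c\,\delta^{q/(q+1)}$, then*
$$N_q(d,\varepsilon,\delta)\ge e^{d/500}\qquad\text{for }d_0\le d\le\infty.$$

*Proof.* Put $r=\delta^{1/(q+1)}$ and $g=I-\Phi$, and define
$$Bx=ar^qh(x)g(x/r)=a\big(r^{q-1}s(x)-h(x)r^q\Phi(x/r)\big).$$
By Lemma 3.8, the derivative bounds in (3.3) hold for small $a=a(q)\le1/2$. Since $\|\Phi\|\le24$, we have $2\langle g(x),x\rangle\ge\|g(x)\|^2-24^2$. Hence $\langle Bx,x\rangle\ge\|Bx\|^2-288a\delta$, and $B$ is admissible for small $a$. Also $1+\|x\|\le25+\|g(x/r)\|$, so
$$\|g(x/r)\|>0.01\ \Longrightarrow\ \|Bx\|\ge ar^q/2501.\tag{3.10}$$

Inserting $1=\sum_j\beta_j(t)$ in (3.8), write
$$\Phi=(1,0,0)+\sum_{j=-3}^M\Phi_j.$$
The term $\Phi_j$ involves only the vectors $v_{j-1},v_j,v_{j+1}$. For $j\ge2$, (3.7) shows that
$$\Phi_j(\zeta,y)\ne0\ \Longrightarrow\ \max_{|i-j|\le1}\langle y,v_i\rangle>\max\{\tfrac14,\tfrac1{10}\|y\|\}.\tag{3.11}$$

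Let $n=\lfloor d/2\rfloor-1$, or let $n$ be arbitrarily large if $d=\infty$. Identify $E=\mathbb R^2\times\mathbb R^n$ with a subspace of $\mathbb H$, so that $\dim E^\perp\ge n$. Put $\theta=1/10$ and consider a method with $N$ evaluations, where
$$3N+3<\tfrac12e^{n\theta^2/2}.\tag{3.12}$$
Set $M=2N+2$, and again denote the evaluation points and the output by $z_1,\dots,z_{N+1}$.

When $z_i$ is announced, write $x_i=\Pi z_i/r=(\zeta_i,y_i)$. By Lemma 2.4, choose $v_{2i-1}$ and then $v_{2i}$, each $\theta$-orthogonal to $y_1,\dots,y_i$ and to all earlier $v_j$. By (3.11), the terms $\Phi_j(x_i)$ with $j\ge2i$ will vanish, whatever the later choices are. The other terms are already determined. So we can answer $z_i-B(\Pi z_i)$.

Finally, choose a unit vector $p\in E^\perp$ that is $\theta$-orthogonal to all $z_i$. Then $\|z_i-p\|\ge1/2$, so our answers satisfy (C3) for the mapping $T$ of Lemma 3.4.

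The vectors $v_{M-1},v_M$ are $\theta$-orthogonal to $y_{N+1}$. Hence (3.7) and Lemma 3.8 give
$$\|x_{N+1}-\Phi x_{N+1}\|>0.01.\tag{3.13}$$
By (3.10), the output has residual at least $ar^q/2501-\delta/2$, which exceeds $\varepsilon$ for small $c$. Condition (3.12) holds for every $N\le e^{d/500}$ when $d$ is large, and for any given $N$ when $d=\infty$. ∎

Replacing $\Phi$ by a polynomial shows that the degree in Theorem 3.3 has the right order.

**Theorem 3.10.** *There are an absolute $\kappa>0$ and $c=c(q)>0$ such that, if $2\le k\le q$, $\delta\le c$ and $\varepsilon\le c\,\delta^{k/(k+1)}$, then*
$$N_q(d,\varepsilon,\delta)\ge d^{\kappa k}\qquad\text{for all finite }d\ge d_0(q,\delta).$$

*Proof.* For $k$ below any absolute bound, the assertion follows from Theorem 3.7 by decreasing $\kappa$. So we may assume that $k$ exceeds a large absolute constant. We keep the notation of the previous proof. Let $\mathcal B=\mathbb B(0,120)\subset E$, $L=96\cdot120^2$ and $\tau=1/(800(6L+6))$.

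*Step 1: approximation of the terms.* Since $\rho_t^2=\|y\|^2-2\langle y,\Gamma(t)\rangle+\|\Gamma(t)\|^2$, each $\Phi_j$ is a combination of the two coordinate vectors of $\mathbb R^2$ and of $v_{j-1},v_j,v_{j+1}$, with coefficients that are functions of the six real variables
$$\zeta\in\mathbb R^2,\quad\|y\|^2,\quad\langle y,v_{j-1}\rangle,\quad\langle y,v_j\rangle,\quad\langle y,v_{j+1}\rangle.$$
Regard $\chi$ and $\omega$ as functions of $\rho^2$, and extend them by $1$ to negative arguments. The coefficients are then bounded and Lipschitz on $[-120^2,120^2]^6$, with absolute constants. Their Bernstein polynomials give polynomial mappings $\Psi_j$, of degree at most an absolute $k_0$, with $\|\Psi_j-\Phi_j\|\le\tau$ on $\mathcal B$. Like $\Phi_j$, the mapping $\Psi_j$ involves only $v_{j-1},v_j,v_{j+1}$.

Let $l$ be the odd element of $\{k-1,k\}$, and let $m=\lfloor(l-k_0)/(2L)\rfloor$. As $k$ is large, $m\ge36800$ and $m\ge k/(4L)$. We take $\theta=d^{-1/3}$, $N\le d^{m/4}$ and $M=2N+2$, and let the $v_j$ be pairwise $\theta$-orthogonal. For large $d$ we have $\theta\le1/10$ and (3.12). Also
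$$M(2eL\theta)^m\le\lambda_d:=4(2eL)^md^{-m/12}\to0\qquad(d\to\infty).$$

*Step 2: summation of the terms.* Put
$$\sigma_j(x)=\frac1{3\cdot120^2}\sum_{|i-j|\le1}\langle y,v_i\rangle^2,\qquad\pi(\sigma)=\sum_{i=m}^{Lm}\binom{Lm}i\sigma^i(1-\sigma)^{Lm-i}.$$
On $\mathcal B$ we have $0\le\sigma_j\le1$. For $\sigma\in[0,1]$, the number $\pi(\sigma)$ is a binomial tail probability. Markov's inequality, the union bound and Chebyshev's inequality give
$$0\le\pi(\sigma)\le\min\{1,L\sigma,(eL\sigma)^m\},\qquad\pi(\sigma)\ge1-2/m\ \text{ if }\sigma\ge2/L.$$
By (3.11), $\sigma_j\ge2/L$ wherever $\Phi_j\ne0$ and $j\ge2$.

Fix $x\in\mathcal B$ and let $J=\{i:\langle y,v_i\rangle^2>2\theta\cdot120^2\}$. Any family of at most $\lceil1/\theta\rceil$ of the $v_i$ has a Gram matrix of norm at most $2$, and so satisfies $\sum\langle y,v_i\rangle^2\le2\cdot120^2$. Therefore $|J|<\lceil1/\theta\rceil$, and the same bound applies to $J$. It follows that the $\sigma_j$ with $j$ within distance one of $J$ sum to at most $6$. All other $\sigma_j$ are at most $2\theta$. Thus, for large $d$,
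$$\sum_{j=2}^M\pi(\sigma_j)\le6L+\lambda_d\le6L+1.$$
The polynomial mapping
$$\Psi=(1,0,0)+\sum_{j=-3}^1\Psi_j+\sum_{j=2}^M\pi(\sigma_j)\Psi_j$$
has degree at most $2Lm+k_0\le l$. Since $\sum_j\|\Phi_j\|\le23$, it satisfies
$$\|\Psi-\Phi\|\le(6L+6)\tau+46/m\le1/400\quad\text{on }\mathcal B.$$

*Step 3: the admissible mapping.* Define the polynomial mapping
$$Gx=x-\Psi x+(\|x\|/60)^{l-1}x.$$
We have $\|\Psi\|\le25$ on $\mathcal B$, and $\|\Psi x\|\le25(\|x\|/60)^l$ outside $\mathcal B$ by Lemma 2.3(i). Hence, on all of $E$,
$$\langle Gx,x\rangle\ge\|x\|^2-25\|x\|,\qquad\|Gx\|\le28(1+\|x\|)^k.$$
Lemma 3.5 applies with $K=313$ and gives an admissible $B$, where now $r=\delta^{1/(k+1)}$. If $\|Gx\|\le1/200$, then $\|x\|\le26$, so the last term of $Gx$ has norm at most $1/400$. Therefore
$$\|x-\Phi x\|>0.01\ \Longrightarrow\ \|Gx\|>1/200.\tag{3.14}$$

*Step 4: the answers.* Choose the $v_j$ and $p$ as in Theorem 3.9, with the present $\theta$ and $r$. In answering $z_i$, use the value of $B$ obtained by omitting from $\Psi$ the tail
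$$R_i=\sum_{j\ge2i}\pi(\sigma_j)\Psi_j.$$
All the remaining terms are already determined.

On the part of the line $\mathbb Rx_i$ inside $\mathcal B$, we have $\sigma_j\le\theta^2$ for $j\ge2i$, so $\|R_i\|\le24\lambda_d$ there. Lemma 2.3(i) gives $\|R_i(x_i)\|\le24\lambda_d(1+\|x_i\|)^k$. By (3.4), the omission changes $B(\Pi z_i)$ by at most $24\cdot2^k\lambda_d$, which is at most $\delta/2$ for large $d$. So our answers satisfy (C3) for the mapping $T$ of Lemma 3.4.

As before, (3.13) holds. By (3.14) and Lemma 3.5, the output has residual at least $c_1r^k-\delta/2$ with $c_1=c_1(q)>0$. This exceeds $\varepsilon$ for small $c$. Hence $N_q>d^{m/4}\ge d^{k/(16L)}$. ∎

The last threshold is elementary.

**Proposition 3.11.** *If $d<\infty$ and $\varepsilon\ge3\delta$, then $N_q\le(7/\varepsilon)^d$. If $\delta\le c(q)$ and $\varepsilon\le\delta/2$, then $N_q=\infty$ for every $d\ge1$.*

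*Proof.* The unit ball has an $\varepsilon/3$-net with at most $(7/\varepsilon)^d$ points, one of which has residual at most $\varepsilon/3$. A point of the net with the smallest observed residual has true residual at most $\varepsilon/3+2\delta\le\varepsilon$.

For a unit vector $p$ and small $\delta$, both mappings $T_\pm z=z-\delta s(z\mp p)$ satisfy (C1) and (C2). For both, $z$ is a valid answer at $z$. At any output, one of them has residual at least $\delta/\sqrt2$. ∎

We now combine the bounds.

**Corollary 3.12.** *Fix $q\ge1$ and $\gamma>0$, and put $\varepsilon=\delta^\gamma$. Let $\delta$ be sufficiently small in terms of $q,\gamma$, and let $d$ be finite and sufficiently large in terms of $q,\gamma,\delta$.*

(i) *If $\gamma<\min\{2/3,q/(q+1)\}$, then $N_q\le C\varepsilon^{-2}$.*

(ii) *If $2/3<\gamma<q/(q+1)$, then $d^{\kappa\nu/2}\le N_q\le d^{2\nu}$, where $\nu=\gamma/(1-\gamma)$.*

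(iii) *If $q/(q+1)<\gamma<1$, then $e^{d/500}\le N_q\le(7/\varepsilon)^d$.*

(iv) *If $\gamma>1$, then $N_q=\infty$.*

*Proof.* In (ii) we have $2<\nu<q$. Apply Theorem 3.3 with $k=\lfloor\nu\rfloor+1$ and Theorem 3.10 with $k=\lceil\nu\rceil-1$. The other parts follow from Theorems 3.2 and 3.9 and Proposition 3.11. ∎

**Corollary 3.13.** *Let $\dim\mathbb H=\infty$ and let $\delta$ be small in terms of $q$. Under (C1)–(C3), the infimum of the residuals that deterministic methods can guarantee with a bounded number of evaluations has order $\delta^{1/2}$ for $q=1$, and order $\delta^{2/3}$ for every $q\ge2$. Algorithm 3.1 attains this order with $O(1/\delta)$ evaluations.*

*Proof.* Combine Theorems 3.2, 3.7 and 3.9. ∎

## 4. EXAMPLE

The *minimal displacement* of a self-mapping of a set is the infimum of its residual. For an affine self-mapping of a ball it is zero, as one sees from the Cesàro means of an orbit. Theorem 3.6 shows that this fails already in degree two.

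**Example 4.1.** Take $G$ and $f$ from Theorem 3.6. Let $K$ bound $\|G\|^2$ on $\mathbb B(0,2\|f\|)$, and choose $\lambda\in(0,1]$ with $\lambda K\le3\|f\|^2$. Since $2\langle Gw,w\rangle\ge\|w\|^2-\|f\|^2$, every $w$ in this ball satisfies
$$\|w-\lambda Gw\|^2\le(1-\lambda)\|w\|^2+\lambda\|f\|^2+\lambda^2K\le4\|f\|^2.$$
Thus $I-\lambda G$ is a quadratic self-mapping of a Hilbert ball, and its minimal displacement is at least $\lambda\inf\|G\|>0$.

## 5. APPLICATION TO IMAGE RESTORATION PROBLEMS

Let an image $u^\dagger\in\mathbb R^d$ with $\|u^\dagger\|\le1$ be observed as $\nu=\Delta u^\dagger+\omega$, where the blur satisfies $\|\Delta\|\le1$ and the noise satisfies $\|\omega\|\le\delta$. Following [3], we describe plausible images as the fixed points of a denoiser $R$. Assume that $R$ satisfies (C1) and (C2) with $q=2$, that $Ru^\dagger=u^\dagger$, and that $R$ is evaluated to within $\delta$. Put
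$$Wu=u-\Delta^\top\Delta(u-u^\dagger),\qquad T=\tfrac12(R+W).$$

The mapping $W$ is nonexpansive and fixes $u^\dagger$, so
$$\|Tu-u^\dagger\|^2\le\|u-u^\dagger\|^2-\tfrac14\|Ru-Wu\|^2.$$
It follows that $F(T)=F(R)\cap F(W)$, which is the set of plausible images that explain the noiseless data. Hence $T$ satisfies (C1) and (C2). Using $\nu$ in place of the unknown $\Delta u^\dagger$ gives evaluations that satisfy (C3).

For small $\delta$, Algorithm 3.1 therefore returns an image with residual at most $44\,\delta^{2/3}$ after $O(1/\delta)$ evaluations, whatever the number of pixels. This is a bound on the fixed point residual. A bound on the distance to $u^\dagger$ would need further assumptions.

## 6. CONCLUSIONS

Under (C1)–(C3) and for small errors, we have located the accuracies at which the cost of deterministic fixed point computation changes from bounded to polynomial, exponential and infinite. The error level $\delta$ is attainable for nonexpansive mappings up to a logarithm, at a cost independent of the dimension [17]. For the quasi-nonexpansive mappings considered in [5, 16], the corresponding limit is $\delta^{1/2}$ with one bounded derivative and $\delta^{2/3}$ with any larger finite number.

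Three restrictions remain. The lower bounds are proved for deterministic methods only. Algorithm 3.2 uses few evaluations but solves polynomial fixed point problems internally, and we make no claim about its running time. In the polynomial range, the degree is determined only up to an absolute factor.

## REFERENCES

[1] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

[2] D. Azagra, M. Cepedello Boiso, Smooth Lipschitz retractions of starlike bodies onto their boundaries in infinite-dimensional Banach spaces, *Bulletin of the London Mathematical Society* 33 (2001) 443–453.

[3] R. Cohen, M. Elad, P. Milanfar, Regularization by denoising via fixed-point projection (RED-PRO), *SIAM Journal on Imaging Sciences* 14 (2021) 1374–1406.

[4] P.L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, *Optimization* 53 (2004) 475–504.

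[5] D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, *Journal of Optimization Theory and Applications* 204 (2025) 35.

[6] A. Cutkosky, H. Mehta, F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, *Proceedings of the 40th International Conference on Machine Learning* (2023).

[7] Q.L. Dong, Y.J. Cho, T.M. Rassias, General inertial Mann algorithms and their convergence analysis for nonexpansive mappings, in: *Applications of Nonlinear Analysis*, Springer, 2018, 175–191.

[8] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[9] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity* 5 (1989) 379–416.

[10] H. Li, Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, *Journal of Machine Learning Research* 24 (2023).

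[11] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proceedings of the American Mathematical Society* 93 (1985) 633–639.

[12] T. Lin, M.I. Jordan, Perseus: a simple and optimal high-order method for variational inequalities, *Mathematical Programming* 209 (2025) 609–650.

[13] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science* (2016) 258–265.

[15] T. Tao, Finite time blowup for an averaged three-dimensional Navier–Stokes equation, *Journal of the American Mathematical Society* 29 (2016) 601–674.

[16] R. Wangkeeree, R. Wangkeeree, Y.A. Belay, K. Ungchittrakool, P. Thammasiri, P. Preechasilp, A Halpern method for solving perturbed double inertial Krasnoselskii–Mann iterations with applications to image restoration problems, *Bangmod International Journal of Mathematical and Computational Science* 11 (2025) 351–376.

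[17] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao, Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity, arXiv:2609.28543 (2026).
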